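\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\st}{\mathsf{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Neural Contextual Bandits Under Delay and Memory Constraints: When One Reward Is Worth More Than All of Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for neural contextual bandits with delayed rewards keep each context until its reward arrives. This paper determines the regret that is achievable when the agent has only $M$ bits of memory. For reward functions of bounded neural tangent kernel norm, a fixed number of arms, horizon $T$ and delay $D\le T$, the minimax regret is
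\[
\tilde\Theta\Bigl(T^{3/4}+\sqrt{DT}+T/\sqrt M+T^{5/6}(1+M/D)^{-1/6}\Bigr)
\]
for every $M\geq 1$. If the agent is sent the rewards of all arms in place of the reward it earned, the same formula holds with $1+M/D$ replaced by $M/D$. Full feedback can therefore be polynomially worse than bandit feedback. With linear rewards and polylogarithmic memory, the two rates can be $T^{3/4}$ and $T^{1/2}$. The reason is that an agent can use its action to carry information about the context, and read this information back from the reward and its time stamp. We also obtain bounds that match up to logarithms for every delay distribution with median at most $\sqrt T$, and a bound in terms of the effective dimension.
\end{abstract}

\section{Introduction}

In a contextual bandit (CB), an agent repeatedly sees a feature vector for each of $K$ arms, plays one arm and earns a noisy reward. Neural CBs \cite{zhou2020} model the mean reward by a wide network and are analysed through the neural tangent kernel (NTK) \cite{jacot}. In recommendation and clinical applications the reward comes long after the decision. Moghimi, Jose and Moothedath \cite{moghimi} proposed Delayed NeuralUCB for this situation. They proved a regret bound $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}D_+)$, where $\tilde d$ is the effective dimension of the NTK matrix and $D_+$ grows with the mean delay. Additive delay terms are also known for generalized linear, kernel and linear bandits \cite{howson,vakili,schlisselberg}, and for batched linear CBs \cite{han}.

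In the protocol of \cite{moghimi}, a late reward arrives with nothing but the index of its round. The algorithm then looks up the context of that round and evaluates a network gradient at it. Every pending context must therefore be stored. In the examples of \cite{moghimi}, contexts have thousands of coordinates, decisions take milliseconds and responses take days. We ask two questions. \emph{What regret is possible when the agent cannot hold its pending contexts? Would such an agent do better if it were sent the rewards of all arms?} For the classification tasks of \cite{moghimi}, the second question asks whether it is better to be told the label or to be told whether one was right.

Two lines of work are closest to ours. Ryabchenko, Attias and Roy \cite{rya1,rya2} limit the number of pending rounds that a learner may track. Their problems have no contexts, and the feedback of an untracked round is lost by definition. Here all feedback is delivered, and the agent may compress its past in any way. Hanna, Yang and Fragouli \cite{hanna} study a distributed linear CB without delay. They show that no context bits need be sent to the learner if the contexts are i.i.d.\ from a known distribution, because the policy then determines the mean feature. Our contexts are arbitrary, so there is no such mean to use. Joint limits on memory and batching have been studied for bandits without contexts \cite{huang}. We know of no earlier lower bound for contexts held in memory during a delay.

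Our contributions are as follows.
\begin{enumerate}
\item We determine, up to logarithms, the minimax regret over the NTK ball as a function of horizon, delay and memory, under both bandit and full feedback (Theorem~\ref{thm:main}). Bandit feedback is never worse, and it can be better by a power of $T$.
\item We introduce a \emph{seeded probe}, which turns a time stamp and a reward into an unbiased gradient estimate although the context has been erased. It also yields regret $\tilde O(\tilde d\sqrt T+\tilde dD)$ with $\tilde O(\tilde d^2)$ bits, where $D$ is the median delay (Theorem~\ref{thm:eff}).
\item We bound the Fisher information that any $M$-bit agent can collect under any delay distribution (Lemma~\ref{lem:fisher}). In the cases where our bounds match, no coding scheme improves by more than logarithmic factors on the better of seeded probes and storing a random sample of rounds.
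\end{enumerate}

\textbf{Organization:} Section~\ref{sec:setting} describes the model. Section~\ref{sec:alg} gives the algorithms and the theorems. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:examples} evaluates the rates for particular delay distributions, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting}\label{sec:setting}

\subsection{Neural Contextual Bandits}
Let $T,K\ge2$. In round $t\in[T]$ the agent sees unit vectors $\x_{t,1},\dots,\x_{t,K}\in\R^d$ and plays an arm $a_t$. Arm $a$ has reward $r_{t,a}=h(\x_{t,a})+\xi_{t,a}$, and we write $r_t=r_{t,a_t}$. The regret is
\[
R_T=\E\sum_{t=1}^T\Bigl(\max_a h(\x_{t,a})-h(\x_{t,a_t})\Bigr).
\]

\begin{definition}[\cite{jacot,zhou2020}]
List the contexts as $\x_1,\dots,\x_{TK}$, and let $\sigma(x)=\max\{x,0\}$. Put $\tilde\Hb^{(1)}_{ij}=\Sigma^{(1)}_{ij}=\x_i^\top\x_j$ and, with $U\sim\mathcal N(0,\Sigma^{(l)})$,
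\[
\Sigma^{(l+1)}_{ij}=2\E[\sigma(U_i)\sigma(U_j)],\qquad
\tilde\Hb^{(l+1)}_{ij}=2\tilde\Hb^{(l)}_{ij}\E[\sigma'(U_i)\sigma'(U_j)]+\Sigma^{(l+1)}_{ij}.
\]
The NTK matrix of depth $L$ is $\Hb=(\tilde\Hb^{(L)}+\Sigma^{(L)})/2$. Its effective dimension is $\tilde d=\log\det(\I+\Hb)/\log(1+TK)$.
\end{definition}
The diagonal entries of $\Hb$ equal $(L+1)/2\le L$. We allow $L=1$, which is the linear CB and has $\tilde d\le d$.

\subsection{Delayed Feedback with Bounded Memory}
The feedback of round $s$ arrives at the end of round $s+\tau_s$. We compare two kinds, indexed by $b\in\{0,1\}$.
\begin{itemize}
\item \emph{Bandit feedback} ($b=1$) is the pair $(s,r_s)$, as in \cite{moghimi}.
\item \emph{Full feedback} ($b=0$) is the list $(s,r_{s,1},\dots,r_{s,K})$.
\end{itemize}
Neither kind repeats the contexts or the action of round $s$.

\begin{definition}
An \emph{$M$-bit agent} has a state $\st_t\in\{0,1\}^M$, with $\st_0=0$, and a read-only random tape that is independent of the environment. The action $a_t$ is a function of $t$, the tape, $\st_{t-1}$ and the current contexts. The state $\st_t$ is a function of these and of the feedback arriving in round $t$.
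\end{definition}
Thus everything learned counts towards $M$, including trained weights. Random initial weights and computation within a round are free.

\subsection{Assumptions}
\begin{assumption}\label{as:h}
The contexts are fixed before play. The vector $\h=(h(\x_i))_{i\le TK}$ lies in $[0,1]^{TK}$, and $\h=\Hb^{1/2}w$ for some $w$ with $\|w\|\le S$.
\end{assumption}
For invertible $\Hb$ this says $\h^\top\Hb^{-1}\h\le S^2$, which is the norm condition of \cite{zhou2020,moghimi} up to a constant.

\begin{assumption}\label{as:noise}
The $\xi_{t,a}$ are i.i.d., centred and $1$-sub-Gaussian. The delays are i.i.d.\ in $\{1,2,\dots,\infty\}$ and independent of the noise. Their distribution function $F$ is known, and their median $D=\min\{u:F(u)\ge1/2\}$ is at most $T$.
\end{assumption}

Let $R_b^*$ be the minimax regret of $M$-bit agents under these assumptions, maximized over the input dimension $d$. We write $\ell=\log(TK)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. Positive constants $c,C,C_0,C_1$ may depend on $L$ and $S$. They may also depend on $K$, except in the upper bound of Theorem~\ref{thm:eff} and the steps leading to it.

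\section{Probing Algorithms}\label{sec:alg}

Both algorithms use $n$ random features. Let $G_1,\dots,G_n$ be independent centred Gaussian processes on the tape whose covariance is the NTK. They are the infinite-width form of derivatives of the initial network in random parameter directions. Put
\[
\phi_{t,a}=\bigl(G_1(\x_{t,a}),\dots,G_n(\x_{t,a})\bigr)^\top/(4\sqrt{Ln}).
\]

A \emph{probe} takes two arms $a_t^+,a_t^-$ and a vector $e_t\in\R^n$ with $\|e_t\|\le1$. It draws a fair sign $\varepsilon_t$ and plays $a_t^+$ or $a_t^-$ accordingly. Within $D$ further rounds it delivers an estimate $z_t$ of $\Delta_te_t$. Here and below,
\[
\Delta_t=h(\x_{t,a_t^+})-h(\x_{t,a_t^-}),\qquad v_t=\phi_{t,a_t^+}-\phi_{t,a_t^-},\qquad B=1+2\sqrt\ell .
\]

\emph{Stored probe.} Fix a probability $p$ and a deadline $u\le D$. With probability $p$, independently of $\varepsilon_t$, keep the record $(t,a_t,\varepsilon_te_t)$ until the end of round $t+u$. Let $I_t$ indicate that the record is kept and $\tau_t\le u$. Set
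\[
q=pF(u),\qquad z_t=2q^{-1}I_t\varepsilon_tr_te_t .
\]

\emph{Seeded probe.} At position $t$ the tape holds independent variables $g_t\sim\mathcal N(0,\I_n)$, $g_t'\sim\mathcal N(0,1)$ and $\chi_t\sim\mathrm{Unif}[-B,B]$. With $\kappa=\sqrt{2\pi}B/F(D)$, set
\begin{equation}\label{eq:seed}
\varepsilon_t=\mathrm{sign}\bigl(g_t^\top e_t+\sqrt{1-\|e_t\|^2}\,g_t'\bigr),\qquad
y_t=2\,\ind\{\tau_t\le D,\ r_t>\chi_t\}-1,\qquad z_t=\kappa y_tg_t .
\end{equation}
No record is kept. To add $z_t$ to a running sum, the agent subtracts $\kappa g_t$ in round $t$, and adds $2\kappa g_t$ if $(t,r_t)$ arrives in time with $r_t>\chi_t$. This requires bandit feedback. Under full feedback the agent would not know which of the $K$ rewards it had earned.

\emph{Choice of probe.} Let $p=\min\{1,M/(C_0\ell nu)\}$ for a large constant $C_0$, and choose $u\le D$ to maximize $q=pF(u)$. If $b=1$ and $q<1/n$, use seeded probes and redefine $q=1/n$. Otherwise use stored probes.

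Time is cut into blocks of $D$ rounds, the last possibly shorter. All probes of a block are complete by the end of the next block. We run one copy of the algorithm on the odd blocks and another on the even blocks, so each copy finishes an update before it acts again.

\begin{algorithm}[ht]
\caption{Probe Descent (one copy)}\label{alg:gd}
\begin{algorithmic}[1]
\Require step size $\eta$, exploration parameter $\gamma$
\State $\theta\gets0$
\For{each block of this copy}
\For{each round $t$ of the block}
\State $a_t^+\gets\arg\max_a\theta^\top\phi_{t,a}$ and $\hat\Delta(a)\gets\theta^\top(\phi_{t,a_t^+}-\phi_{t,a})$
\State Draw $a_t^-\sim\nu$, where $\nu_a=1/(K+\gamma\hat\Delta(a))$ for $a\ne a_t^+$ and $a_t^+$ has the remaining mass
\State Probe $(a_t^+,a_t^-)$ with $e_t=v_t$
\EndFor
\State When the probes are complete, replace $\theta$ by the projection of $\theta-\eta\sum_t(v_tv_t^\top\theta-z_t)$ on the ball of radius $8\sqrt LS$
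\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Probe Elimination (one copy)}\label{alg:elim}
\begin{algorithmic}[1]
\Require confidence parameter $\beta$, number of levels $J=\lceil\log_2T\rceil$
\State $V_j\gets\I$ and $\mathbf c_j\gets0$ for $j\in[J]$; throughout, $\hat\theta_j=V_j^{-1}\mathbf c_j$
\For{each block of this copy}
\For{each round $t$ of the block}
\State $\mathcal A\gets[K]$ and $j\gets1$
\While{$j\le J$ and $\|\phi_{t,a}-\phi_{t,a'}\|_{V_j^{-1}}\le2^{-j}$ for all $a,a'\in\mathcal A$}
\State $\mathcal A\gets\{a\in\mathcal A:\max_{a'\in\mathcal A}\hat\theta_j^\top(\phi_{t,a'}-\phi_{t,a})\le\beta2^{-j}\}$, then $j\gets j+1$
\EndWhile
\State $j_t\gets j$. If $j\le J$, probe the first pair in $\mathcal A$ with $\|v_t\|_{V_j^{-1}}>2^{-j}$. Otherwise play the first arm of $\mathcal A$
\EndFor
\State When the probes are complete, add $A^\top A$ to $V_j$ and $A^\top o$ to $\mathbf c_j$ for each $j$, where $(A,o)$ is the data of level $j$
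\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:elim}, the data of level $j$ in a block is defined as follows. With stored probes, $e_t=v_t$ and the record also contains $j_t$. Each round with $j_t=j$ and $I_t=1$ gives a row $v_t^\top$ of $A$ and an entry $2\varepsilon_tr_t$ of $o$. Only the running sums $A^\top A$ and $A^\top o$ are kept. With seeded probes, every level has its own independent copy $g_t^j$ of $g_t$. A probe at level $j$ uses $g_t^j$, and
\begin{equation}\label{eq:data}
e_t=\frac{V_j^{-1/2}v_t}{\|v_t\|_{V_j^{-1}}},\qquad
A=\frac1{\sqrt D}\sum_{t:\,j_t=j}e_tv_t^\top,\qquad
o=\frac{\kappa}{\sqrt D}\sum_ty_tg_t^j .
\end{equation}
The last sum runs over \emph{all} rounds of the block, so the agent need not remember $j_t$ either.

\begin{remark}
Several ingredients are borrowed. Correlating a reward with a random perturbation is the one-point gradient method \cite{flaxman}, and regenerating perturbations from seeds appears in \cite{salimans}. The sign in \eqref{eq:seed} is a version of the half-space mechanism of local privacy \cite{duchi}. Normalized directions like those in \eqref{eq:data} are used for private bandits in \cite{chen}. The distribution $\nu$ is from \cite{abe,foster}, the levels are from \cite{auer,chu}, and interleaved copies are from \cite{weinberger}. What we add is the use of the choice between two arms to carry a feature vector across the delay.
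\end{remark}

\subsection{Main Result: Minimax Regret}
For integers $n\ge1$ define
\begin{equation}\label{eq:rho}
\rho_b(n)=\max_{u\in[D]}F(u)\min\Bigl\{1,\frac{b+M/u}{n}\Bigr\},\qquad
n_b=\max\{n\in[M]:n^2\le2T\rho_b(n)\}.
\end{equation}
The last set contains $n=1$, since $\rho_b(1)\ge1/(2D)$. Note that $\rho_b(n)$ is non-increasing and $n\rho_b(n)$ is non-decreasing.

\begin{theorem}\label{thm:main}
For both kinds of feedback, every $M\ge1$ and every $F$ with $D\le T$,
\[
\frac{c}{\log(4D)}\cdot\frac{T}{\sqrt{n_b}}\ \le\ R_b^*\ \le\ \tilde O\Bigl(\frac{T}{\sqrt{n_b}}+\sqrt{DT}\Bigr).
\]
In particular, $R_b^*=\tilde\Theta(T/\sqrt{n_b})$ whenever $D\le\sqrt T$. If the delay is constant, then for all $D\le T$ and $M\ge1$,
\begin{equation}\label{eq:four}
R_b^*=\tilde\Theta\Bigl(T^{3/4}+\sqrt{DT}+\frac T{\sqrt M}+\frac{T^{5/6}}{(b+M/D)^{1/6}}\Bigr).
\end{equation}
The lower bounds for $b=1$ remain true if the feedback contains all $K$ rewards together with the action.
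\end{theorem}

\begin{theorem}\label{thm:eff}
Let an integer $\bar d\ge\max\{1,\tilde d\}$ be known. There is $M_0=\tilde O(\bar d^2)$ such that for all $M\ge M_0$, Algorithm~\ref{alg:elim} is an $M$-bit agent with
\[
R_T=\tilde O\Bigl(\sqrt{\bar dT/\rho_b(\bar d)}+\bar dD\Bigr).
\]
Conversely, for $L=1$ and $d\ge3$, every $M$-bit agent has worst-case regret $\tilde\Omega\bigl(\min\{T/\sqrt d,\sqrt{dT/\rho_b(d)}\}\bigr)$.
\end{theorem}

\subsection{Discussion on Theorems~\ref{thm:main} and~\ref{thm:eff}}
One may read $\rho_b(n)$ as the usable fraction of a stream of $n$-dimensional samples. An agent that waits $u$ rounds receives a fraction $F(u)$ of the rewards and can spend $M/u$ bits on each pending round. Bandit feedback is worth one further bit per round.

In \eqref{eq:four}, the first term is the classical dimension-free rate \cite{abe,foster}. The second is the cost of delay alone, and the third is the cost of storing the model. The fourth is the cost of storing pending contexts. Under bandit feedback it never exceeds $T^{5/6}$. Hence for $T^{1/3}\le M\le D\le T^{2/3}$ the rate is $T^{5/6}$, and extra memory in this range does not change it.

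Under full feedback the fourth term keeps growing with $D/M$. For $M\asymp T^{1/3}$ and constant delay $D\asymp T^{2/3}$,
\[
R_1^*=\tilde\Theta(T^{5/6}),\qquad R_0^*=\tilde\Theta(T^{8/9}).
\]
The gap is larger for linear rewards. Take $d=3$, constant delay $D\asymp\sqrt T$ and $M=M_0$, which is polylogarithmic in $T$. Theorem~\ref{thm:eff} gives minimax regret $\tilde\Theta(T^{1/2})$ with bandit feedback and $\tilde\Theta(T^{3/4})$ with full feedback.

Since $\rho_1(n)\ge1/(2n)$, Theorem~\ref{thm:eff} gives $\tilde O(\bar d\sqrt T+\bar dD)$ under bandit feedback with memory that does not grow with the delay. The leading term is that of \cite{moghimi}, and no moment of the delay need be finite. Unlike the bound of \cite{moghimi}, ours is in expectation, assumes i.i.d.\ noise and uses knowledge of $F$ and $\bar d$.

\section{Regret Analysis: Upper Bounds}\label{sec:upper}

The first lemma collects standard facts on Gaussian features. Let $\Phi\in\R^{TK\times n}$ have rows $\phi_{t,a}^\top$.

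\begin{lemma}\label{lem:features}
Let $n\ge C\ell$. With probability at least $1-1/T$, all $\|\phi_{t,a}\|\le1/2$ and the following hold.
\begin{enumerate}
\item[(i)] Some $\theta^*$ satisfies $\|\theta^*\|\le8\sqrt LS$ and $\|\h-\Phi\theta^*\|_\infty^2\le C\ell/n$.
\item[(ii)] If also $n\ge C\ell\tilde d$, some $\theta^*$ satisfies $\|\theta^*\|^2+\|\h-\Phi\theta^*\|^2\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Realize $\Psi=4\sqrt L\Phi$ as $\Hb^{1/2}\Gamma/\sqrt n$, where $\Gamma$ has i.i.d.\ standard Gaussian entries. For (i) take $\theta^*=4\sqrt L\,\Gamma^\top w/\sqrt n$. The norm bounds on $\phi_{t,a}$ and $\theta^*$ follow from chi-square tails. Each entry of $\Phi\theta^*$ is an average of $n$ i.i.d.\ products of two Gaussians, with variances at most $L$ and $S^2$. Its mean is the corresponding entry of $\h$. Bernstein's inequality and a union bound give (i).

For (ii) we use the following consequence of \cite{kl}. If $\|\Sigma\|\le1$ and $x\ge1$, the empirical covariance $\hat\Sigma$ of $n$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\|\hat\Sigma-\Sigma\|\le C\max\{\sqrt y,y\}$ with probability at least $1-e^{-x}$, where $y=(\tr\Sigma+x)/n$. Apply this to the columns of $\sqrt n(\Hb+\I)^{-1/2}\Psi$, for which $\tr\Sigma\le\log\det(\I+\Hb)\le2\ell\tilde d$. The error is at most $1/2$, so $\Psi\Psi^\top+\I\succeq(\Hb+\I)/2$. Hence
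\[
\min_\theta\bigl(\|\theta\|^2+\|\h-\Psi\theta\|^2\bigr)=\h^\top(\Psi\Psi^\top+\I)^{-1}\h\le2S^2 .
\]
Take $\theta^*$ to be $4\sqrt L$ times the minimizer.
\end{proof}

Events of probability $O(1/T)$ change the regret by $O(1)$, which permits three simplifications. First, we condition on features that satisfy Lemma~\ref{lem:features}, so $\|v_t\|\le1$. Second, we clip the noise to $[-2\sqrt\ell,2\sqrt\ell]$, so $|r_{t,a}|\le B$. The clipped noise is still i.i.d., and its mean cancels in differences between arms. Third, we ignore overflow of the stored records. By the Chernoff bound, with probability $1-1/T$ there are never more than $2pu+C\ell$ of them.

We first analyse exact arithmetic and treat rounding at the end of the section. Write $\omega_t=\Delta_t-v_t^\top\theta^*$ for the approximation error of a probed pair.

\begin{lemma}\label{lem:probe}
Given its inputs, either probe satisfies $\E z_t=\Delta_te_t$ and $\E\|z_t\|^2\le CB^2/q$. Moreover $q\ge\rho_b(n)/(2C_0\ell)$.
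\end{lemma}
\begin{proof}
The mean reward of the played arm is $\bar r+\varepsilon_t\Delta_t/2$, where $\bar r$ depends only on the pair. For a stored probe this gives $\E[2\varepsilon_tr_t]=\Delta_t$. Both moment claims follow, since $I_t$ is an independent Bernoulli($q$) variable.

For a seeded probe, the argument $Z$ of the sign in \eqref{eq:seed} is standard Gaussian, and $\E[g_t\mid Z]=Ze_t$. Thus $\E[\varepsilon_tg_t]=\sqrt{2/\pi}\,e_t$. Averaging over $\chi_t$, the delay and the noise gives
\[
\E[y_t\mid g_t,g_t']=\frac{F(D)}{B}\Bigl(B+\bar r+\frac{\varepsilon_t\Delta_t}2\Bigr)-1 .
\]
Therefore $\E[y_tg_t]=\Delta_te_t/\kappa$. Also $\E\|z_t\|^2=\kappa^2n\le8\pi B^2/q$.

Finally, $\rho_b(n)\le b/n+\max_uF(u)\min\{1,M/(nu)\}\le q+C_0\ell q$.
\end{proof}

We can now bound the regret of Algorithm~\ref{alg:gd}.

\begin{lemma}\label{lem:gd}
Let $Q=D+B\sqrt{T/q}+T\ell/n$. With $\eta=\min\{1/(2D),\sqrt{q/T}/B\}$ and $\gamma=\sqrt{KT/Q}$, Algorithm~\ref{alg:gd} has $R_T\le C\sqrt{KTQ}$.
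\end{lemma}
\begin{proof}
Take $\theta^*$ from Lemma~\ref{lem:features}(i), and let $\delta_t=\theta^\top v_t-\Delta_t$ with the $\theta$ used in round $t$. Consider a block $\mathcal B$ and put $U=\sum_{t\in\mathcal B}(v_tv_t^\top\theta-z_t)$. Given $\theta$ and the pairs of the block, the $z_t$ are independent. Under this conditioning, Lemma~\ref{lem:probe} gives
\[
\E U=\sum_{t\in\mathcal B}\delta_tv_t,\qquad
\E\|U\|^2\le D\sum_{t\in\mathcal B}\delta_t^2+C|\mathcal B|B^2/q .
\]
The next iterate $\theta'$ satisfies
\begin{equation}\label{eq:step}
\|\theta'-\theta^*\|^2\le\|\theta-\theta^*\|^2-2\eta U^\top(\theta-\theta^*)+\eta^2\|U\|^2 .
\end{equation}
We have $2\delta_tv_t^\top(\theta-\theta^*)=2\delta_t(\delta_t+\omega_t)\ge\delta_t^2-\omega_t^2$ and $\omega_t^2\le C\ell/n$. Summing \eqref{eq:step} over the blocks of both copies yields
\[
(1-\eta D)\,\E\sum_t\delta_t^2\le C\bigl(1/\eta+\eta TB^2/q+T\ell/n\bigr).
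\]
Hence $\E\sum_t\delta_t^2\le CQ$.

Now fix a round and its $\theta$, and let $a^*$ be the best arm. Put $\Delta(a)=h(\x_{t,a_t^+})-h(\x_{t,a})$ and $\delta(a)=\hat\Delta(a)-\Delta(a)$. Since $\varepsilon_t$ is fair, the expected regret of the round is $-\Delta(a^*)+\frac12\sum_a\nu_a\Delta(a)$. The first term vanishes if $a^*=a_t^+$. Otherwise the AM--GM inequality gives
\[
-\Delta(a^*)\le\frac\gamma4\nu_{a^*}\delta(a^*)^2+\frac1{\gamma\nu_{a^*}}-\hat\Delta(a^*)
=\frac\gamma4\nu_{a^*}\delta(a^*)^2+\frac K\gamma .
\]
For the second term,
\[
\sum_a\nu_a\Delta(a)\le\frac{K-1}\gamma+\sum_a\nu_a|\delta(a)|\le\frac K\gamma+\frac\gamma4\sum_a\nu_a\delta(a)^2 .
\]
As $\sum_a\nu_a\delta(a)^2=\E[\delta_t^2\mid\theta]$, we get $R_T\le\frac32(KT/\gamma+C\gamma Q)$.
\end{proof}

We turn to one copy of Algorithm~\ref{alg:elim}, with $\theta^*$ from Lemma~\ref{lem:features}(ii). In \cite{auer,chu}, each reward is routed to a single level, and this makes the noise at a level independent of its design. With seeded probes every reward enters every level. The next lemma shows that the independence survives.

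\begin{lemma}\label{lem:conf}
Let $\beta=C\ell$. With probability at least $1-1/T$, in every round $t$ and for all $j,a,a'$, the vector $v=\phi_{t,a}-\phi_{t,a'}$ satisfies
\[
|v^\top(\hat\theta_j-\theta^*)|\le\beta\|v\|_{V_j^{-1}}.
\]
\end{lemma}
\begin{proof}
Define the message of round $t$ to level $j$ as $z_t^j=\kappa y_tg_t^j$ for seeded probes. For stored probes, condition on all the $I_t$ and put $z_t^j=2\varepsilon_tr_tI_t\ind\{j_t=j\}$.

By induction on $j$ and then on $t$, the following are functions of earlier messages to levels \emph{below} $j$: the matrix $V_j$ in round $t$, the event $\{j_t=j\}$, and on that event the pair and $e_t$. Indeed, deciding them uses $V_1,\dots,V_j$ and $\hat\theta_1,\dots,\hat\theta_{j-1}$, but not $\hat\theta_j$.

Given all earlier messages, $z_t^1,\dots,z_t^J$ are independent. For stored probes, at most one is nonzero. For seeded probes, the vectors $g_t^j$ with $j\ne j_t$ are independent of $y_t$ and of the vector used by the probe. By symmetry, the products $y_tg_t^j$ with $j\ne j_t$ are again independent standard Gaussians, independent of that level's message. In both cases the conditional law $P_t^j$ of $z_t^j$ depends only on earlier messages to levels below $j$. The joint law $\prod_t\prod_jP_t^j$ can therefore be generated one level at a time. Conditionally on all messages to levels below $j$, the matrices $A$ of level $j$ are fixed and the $z_t^j$ are independent with laws $P_t^j$.

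Work under this conditioning. Let $(A_k,o_k)$ be the completed data of level $j$, and let $V=\I+\sum_kA_k^\top A_k$. By Lemma~\ref{lem:probe}, $\E o_k=A_k\theta^*+d_k$. Here $d_k=D^{-1/2}\sum_{t:j_t=j}\omega_te_t$ for seeded probes, and $d_k$ has entries $\omega_t$ for stored probes. In both cases
\[
\sum_k\|d_k\|^2\le\sum_{t:j_t=j}\omega_t^2\le2\|\h-\Phi\theta^*\|^2\le C .
\]
With $w_k=A_kV^{-1}v$ we have
\[
v^\top(\hat\theta_j-\theta^*)=\sum_kw_k^\top(o_k-\E o_k)+\sum_kw_k^\top d_k-v^\top V^{-1}\theta^*,
\qquad \sum_k\|w_k\|^2+\|V^{-1}v\|^2=\|v\|_{V^{-1}}^2 .
\]
By Cauchy--Schwarz, the last two terms total at most $C\|v\|_{V^{-1}}$ in absolute value. The first term is sub-Gaussian with variance proxy $CB^2\|v\|^2_{V^{-1}}$. For stored probes this holds because the entries of $o_k$ are bounded by $2B$. For seeded probes it holds because $|w_k^\top z_t^j|=\kappa|w_k^\top g_t^j|$, which under $P_t^j$ is the modulus of a Gaussian. A union bound over $TK^2J$ events finishes the proof.
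\end{proof}

\begin{lemma}\label{lem:elim}
If $n\ge C\ell\max\{1,\tilde d\}$, Algorithm~\ref{alg:elim} has $R_T=\tilde O(\sqrt{nT/q}+nD)$.
\end{lemma}
\begin{proof}
We may take $\beta\ge\|\theta^*\|$. On the event of Lemma~\ref{lem:conf}, a maximizer of $\phi_{t,a}^\top\theta^*$ is never eliminated. Every arm that reaches level $j\le J+1$ is then within $4\beta2^{-j}$ of this maximum. Passing from $\Phi\theta^*$ to $\h$ adds at most $2\sqrt T\|\h-\Phi\theta^*\|\le C\sqrt T$ to the total regret. Apart from this term, the rounds with $j_t=J+1$ cost at most $2\beta$ together.

Fix a level $j\le J$. For block $k$ put $x_k=\|A_kV^{-1/2}\|_F^2$, where $V$ is the matrix $V_j$ used in that block. The update multiplies $\det V$ by at least $1+x_k$. Also $\sum_k\|A_k\|_F^2\le T$, so the final log-determinant is at most $n\ell$. Therefore
\begin{equation}\label{eq:pot}
\sum_k\min\{x_k,2\}\le2\sum_k\log(1+x_k)\le2n\ell .
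\end{equation}
At most $2n\ell$ blocks have $x_k>1$, and they cost at most $2n\ell D$. Let $N$ count the rounds with $j_t=j$ in the other blocks. It suffices to prove
\begin{equation}\label{eq:count}
2^{-j}\E N\le2\sqrt{n\ell T/q},
\end{equation}
and then to sum over the levels and the two copies.

For seeded probes, let block $k$ have $N_k$ rounds of level $j$. By \eqref{eq:data},
\[
2^{-j}N_k\le\sum_{t:j_t=j}\|v_t\|_{V^{-1}}=\sqrt D\,\tr(A_kV^{-1/2})\le\sqrt{nDx_k}.
\]
There are at most $2T/D$ blocks. Cauchy--Schwarz and \eqref{eq:pot} give $2^{-j}N\le2n\sqrt{\ell T}$, which is \eqref{eq:count}.

For stored probes, $x_k=\sum_{t:j_t=j}I_t\|v_t\|_{V^{-1}}^2$, and each term is at most $1$. Let $Y_t$ indicate that $j_t=j$ and that the earlier terms of this block sum to at most $1$. Then $N\le\sum_tY_t$, and within block $k$ we have $4^{-j}\sum_tY_tI_t\le\min\{x_k,2\}$. Since $I_t$ is independent of $Y_t$, \eqref{eq:pot} gives $4^{-j}q\,\E N\le2n\ell$. Multiplying by $\E N\le T$ proves \eqref{eq:count}.
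\end{proof}

\emph{Rounding and memory.} We may assume $n\le T$, since otherwise the bounds claimed below are trivial. Then $1/q$ is at most a fixed power of $TK$, and with probability $1-1/T$ so is every stored number. Round each record, each summand and each iterate $\theta$ towards zero to a multiple of $(TK)^{-C}$. Every number then takes $O(\ell)$ bits, and for large $C$ the accumulated errors are below any prescribed power of $1/(TK)$.

In Lemma~\ref{lem:gd}, rounding perturbs \eqref{eq:step} and adds $O(1)$ to $\E\sum_t\delta_t^2$. In Algorithm~\ref{alg:elim}, rounding acts on each level separately, so the dependence structure in Lemma~\ref{lem:conf} is unchanged. Compare the stored $V_j,\mathbf c_j$ with the exact sums over the probes actually made. Since $V_j\succeq\I$, the norms $\|\cdot\|_{V_j^{-1}}$ differ by a factor of at most $2$, and the estimates differ by at most $2^{-J}$. This changes only constants, including the one in $\beta$.

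For large $C_0$ the records occupy at most $M/2+O(n\ell^2)$ bits. The remaining state takes $O(n\ell)$ bits in Algorithm~\ref{alg:gd} and $O(n^2\ell^2)$ bits in Algorithm~\ref{alg:elim}.

\medskip
\noindent\emph{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:eff}:}
For Theorem~\ref{thm:main}, run Algorithm~\ref{alg:gd} with $n=\lfloor n_b/(C_1\ell^2)\rfloor$. As $n_b\le M$, it fits in $M$ bits when $C_1$ is large. If $n$ is below the threshold of Lemma~\ref{lem:features}, then $n_b=O(\ell^3)$ and $R_T\le T$ suffices. Otherwise Lemma~\ref{lem:probe} gives
\[
q\ge\frac{\rho_b(n_b)}{2C_0\ell}\ge\frac{n_b^2}{4C_0\ell T}.
\]
Thus $Q=\tilde O(D+T/n_b)$, and Lemma~\ref{lem:gd} gives the claim.

For Theorem~\ref{thm:eff}, take $n=\lceil C\ell\bar d\rceil$ and $M_0=Cn^2\ell^2$. Since $n\rho_b(n)\ge\bar d\rho_b(\bar d)$, we have $q=\tilde\Omega(\rho_b(\bar d))$. Now apply Lemma~\ref{lem:elim}.\qed

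\section{Regret Analysis: Lower Bounds}\label{sec:lower}

In this section the feedback always contains all $K$ rewards, and for $b=1$ it also contains the action. This can only help an agent designed for bandit feedback. We use random instances drawn before play, so we may fix the tape and take the agent to be deterministic.

Let $\mu=\min\{1/2,2^{-(L+1)/2}S\}$. For unit vectors $\zeta_t\in\R^n$ and a vector $\vartheta\in\R^n$ with $\|\vartheta\|\le\mu$, consider
\begin{equation}\label{eq:inst}
\x_{t,a}=\frac{(1,(-1)^a\zeta_t)}{\sqrt2}\in\R^{n+1},\qquad
h(\x_{t,a})=\mu+(-1)^a\vartheta^\top\zeta_t,\qquad \xi_{t,a}\sim\mathcal N(0,1).
\end{equation}

\begin{lemma}
The instances \eqref{eq:inst} satisfy Assumption~\ref{as:h}.
\end{lemma}
\begin{proof}
Clearly $0\le h\le1$ on the contexts. From $\sigma(x)=(x+|x|)/2$ we get $\Sigma^{(l+1)}_{ij}=\frac12\Sigma^{(l)}_{ij}+\frac12\E|U_i||U_j|$, so $\Sigma^{(l+1)}\succeq\Sigma^{(l)}/2$. The Schur product theorem gives $\tilde\Hb^{(L)}\succeq\Sigma^{(L)}$. Hence $\Hb\succeq2^{1-L}\Sigma^{(1)}$. The function $h$ is linear with a coefficient vector of norm at most $2\mu$. Therefore $\h\h^\top\preceq4\mu^2\Sigma^{(1)}\preceq S^2\Hb$, which is equivalent to the norm condition.
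\end{proof}

Let $n\ge2$, and let the $\zeta_t$ be i.i.d.\ uniform on the unit sphere. A uniform unit vector $\zeta\in\R^k$ satisfies
\begin{equation}\label{eq:sphere}
\E e^{w^\top\zeta}\le e^{\|w\|^2/(2k)},\qquad \E|w^\top\zeta|=c_k\|w\|\ \text{ with }\ c_k\ge1/\sqrt{3k}.
\end{equation}
The first bound follows by comparing even moments with Gaussian ones. The second follows from H\"older's inequality and the second and fourth moments.

Fix $\vartheta\ne0$, and let $P_\vartheta$ be the projection on its orthogonal complement. Put
\[
\zeta_s^\perp=P_\vartheta\zeta_s,\qquad \bar\xi_s=\sum_a(-1)^a\xi_{s,a},\qquad
\Lambda=\sum_{s\le t}\bar\xi_s\zeta_s^\perp .
\]
Thus $\Lambda$ is the projected gradient in $\vartheta$ of the log-likelihood of the first $t$ rounds. The key lemma bounds how much of it the state can retain.

Its first step follows the Fisher information bounds for quantized samples in \cite{barnes}. The second step uses the delay: a context must be compressed before the noise that multiplies it in $\Lambda$ is seen.

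\begin{lemma}\label{lem:fisher}
For every $t\le T$ and every $f:\{0,1\}^M\to\R^n$ with $\|f\|\le1$,
\[
\E_\vartheta[f(\st_t)^\top\Lambda]\le C\log(4D)\sqrt{T\rho_b(n)} .
\]
\end{lemma}
\begin{proof}
Let $i^*=\lceil\log_2D\rceil$ and $u_i=\min\{2^i,D\}$. Partition the delays into the classes $[u_i,u_{i+1})$ for $0\le i<i^*$ and the class $[D,\infty]$. Put $\psi(u)=\min\{1,(b+M/u)/n\}$. Every class $\mathcal J$ with left endpoint $u$ satisfies
\begin{equation}\label{eq:class}
\Pb(\tau\in\mathcal J)\,\psi(u)\le2\rho_b(n),\qquad \Pb(\tau\ge u)>1/2 .
\end{equation}
For the bounded classes, the first inequality follows from $\psi(u_i)\le2\psi(u_{i+1})$ and $\Pb(\tau\in\mathcal J)\le F(u_{i+1})$. For the last class it follows from $F(D)\ge1/2$. The second inequality holds because $u\le D$.

There are at most $\log_2(4D)$ classes. It is therefore enough to fix one class and prove
\begin{equation}\label{eq:goal}
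\E\Bigl[f(\st_t)^\top\sum_{s\le t}\ind\{\tau_s\in\mathcal J\}\bar\xi_s\zeta_s^\perp\Bigr]\le C\sqrt{T\rho_b(n)} .
\end{equation}

\emph{Step 1: what the states reveal about the contexts.}
Cut $[t]$ into $N\le2T/u$ consecutive blocks $\mathcal B_1,\dots,\mathcal B_N$ of length at most $u$. Let $X_k=(\zeta_s^\perp)_{s\in\mathcal B_k}$. Let $W_k$ consist of the state at the end of $\mathcal B_k$ and, if $b=1$, the actions in $\mathcal B_k$. It takes at most $2^MK^{bu}$ values. Define
\[
\mathcal G_0=\sigma\bigl(\vartheta^\top\zeta_s,\ \xi_{s,a},\ \tau_s:\ s\le t,\ a\in[K]\bigr),\qquad
\mathcal G_k=\sigma(\mathcal G_0,W_1,\dots,W_k).
\]
All rewards and arrival times are $\mathcal G_0$-measurable. Given $\mathcal G_0$, the $\zeta_s^\perp$ are independent and uniform on spheres of radius at most $1$ in a space of dimension $n-1$.

Given $\mathcal G_{k-1}$, the variable $W_k$ is a function of $X_k$ alone. This is because the starting state is known, as is every reward and every earlier action that can appear in the feedback. Hence, given $\mathcal G_0$, each event $\{W_1=w_1,\dots,W_N=w_N\}$ is a product set in $(X_1,\dots,X_N)$. It follows that for $s\in\mathcal B_k$,
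\begin{equation}\label{eq:product}
\bar\zeta_s:=\E[\zeta_s^\perp\mid\mathcal G_N]=\E[\zeta_s^\perp\mid\mathcal G_k].
\end{equation}

Condition on $\mathcal G_{k-1}$, under which $X_k$ has the same law as under $\mathcal G_0$. Suppose a value of $W_k$ has probability $P$, and let $\bar X$ be the mean of $X_k$ given that value. Jensen's inequality and \eqref{eq:sphere} give $Pe^{w^\top\bar X}\le e^{\|w\|^2/(2(n-1))}$ for all $w$. Taking $w=(n-1)\bar X$ shows $\|\bar X\|^2\le2\log(1/P)/(n-1)$. We average over the values of $W_k$, bound its entropy, and also use $\|\bar\zeta_s\|\le1$:
\begin{equation}\label{eq:budget}
\E\sum_{s\in\mathcal B_k}\|\bar\zeta_s\|^2\le\min\Bigl\{u,\frac{2\log(2^MK^{bu})}{n-1}\Bigr\}\le Cu\,\psi(u).
\end{equation}

\emph{Step 2: the noise arrives too late to matter.}
The state $\st_t$, the delays and the noise are $\mathcal G_N$-measurable. We may therefore replace $\zeta_s^\perp$ by $\bar\zeta_s$ in \eqref{eq:goal}. Its left side is then at most $(\E\|Z\|^2)^{1/2}$, where
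\[
Z=\sum_{s\le t}\ind\{\tau_s\in\mathcal J\}\bar\xi_s\bar\zeta_s .
\]
Let $s\in\mathcal B_k$ and suppose $\tau_s\ge u$. The feedback of round $s$ then arrives after $\mathcal B_k$ ends. Change $(\xi_{s,a})_a$ arbitrarily, change $\tau_s$ within $[u,\infty]$, and keep all other variables fixed. This alters neither $W_1,\dots,W_k$ nor the maps $X_{k'}\mapsto W_{k'}$ for $k'\le k$. By \eqref{eq:product}, it does not alter $\bar\zeta_{s'}$ for any $s'\le s$.

For $s'<s$, integrating over the noise of round $s$ now shows that the $(s',s)$ term of $\E\|Z\|^2$ vanishes. Since $\E\bar\xi_s^2=K$, the $(s,s)$ term equals
\[
K\,\Pb(\tau\in\mathcal J\mid\tau\ge u)\,\E\bigl[\ind\{\tau_s\ge u\}\|\bar\zeta_s\|^2\bigr]
\le2K\,\Pb(\tau\in\mathcal J)\,\E\|\bar\zeta_s\|^2 .
\]
By \eqref{eq:budget} and \eqref{eq:class}, $\E\|Z\|^2\le CT\,\Pb(\tau\in\mathcal J)\psi(u)\le CT\rho_b(n)$. This proves \eqref{eq:goal}.
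\end{proof}

The next lemma converts this information bound into regret.

\begin{lemma}\label{lem:lower}
For $n\ge2$, every $M$-bit agent has, on some instance \eqref{eq:inst},
\[
R_T\ge c\min\Bigl\{\frac T{\sqrt n},\ \frac{\sqrt{nT/\rho_b(n)}}{\log(4D)}\Bigr\}.
\]
If $n\ge6M$, it has $R_T\ge cT/\sqrt n$ on some such instance.
\end{lemma}
\begin{proof}
Draw $\vartheta$ uniformly from the sphere of radius $\lambda\le\mu$. Write the action in round $t+1$ as $a(\st_t,\zeta_{t+1})$, and set $f(\st)=\E_\zeta[(-1)^{a(\st,\zeta)}\zeta]/c_n$. By \eqref{eq:sphere}, $\|f\|\le1$. The expected regret of that round is
\begin{equation}\label{eq:round}
c_n\bigl(\lambda-\E[\vartheta^\top f(\st_t)]\bigr).
\end{equation}

The state is a fixed function of the contexts, rewards and delays of the first $t$ rounds. Differentiating their Gaussian likelihood shows that $\bar f(\vartheta)=\E_\vartheta f(\st_t)$ is smooth, with surface divergence $\tr(P_\vartheta\nabla\bar f)=\E_\vartheta[f(\st_t)^\top\Lambda]$. On the sphere, the divergence of the tangential part of $\bar f$ has mean zero. The divergence of its normal part is $(n-1)\vartheta^\top\bar f/\lambda^2$. With Lemma~\ref{lem:fisher} we obtain
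\[
\E[\vartheta^\top f(\st_t)]=\frac{\lambda^2}{n-1}\E[f(\st_t)^\top\Lambda]
\le\frac{C\lambda^2}{n}\log(4D)\sqrt{T\rho_b(n)} .
\]
Choose $\lambda=\min\{\mu,\ cn/(\log(4D)\sqrt{T\rho_b(n)})\}$ with $c$ small enough that the right side is at most $\lambda/2$. Summing \eqref{eq:round} over the rounds gives average regret at least $T\lambda/(2\sqrt{3n})$. This proves the first claim.

For the second claim take $\lambda=\mu$. By \eqref{eq:sphere} and the sub-Gaussian maximal inequality,
\[
\E[\vartheta^\top f(\st_t)]\le\E\max_{\st}\vartheta^\top f(\st)\le\lambda\sqrt{2M\log2/n}\le\lambda/2 .
\]
We conclude from \eqref{eq:round} as before.
\end{proof}

\noindent\emph{Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:eff}:}
If $n_b=M$, use the second part of Lemma~\ref{lem:lower} with $n=6M$. Otherwise $n=n_b+1$ satisfies $n^2>2T\rho_b(n)$, so $\sqrt{nT/\rho_b(n)}\ge T/\sqrt n$ and the first part applies. This proves the general lower bound of Theorem~\ref{thm:main}. Since $n_b\le\sqrt{2T}$, the two bounds match when $D\le\sqrt T$.

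For constant delay, \eqref{eq:rho} gives
\[
n_b=\bigl\lfloor\min\{M,\ (2T)^{1/2},\ (2T(b+M/D))^{1/3}\}\bigr\rfloor ,
\]
which accounts for three terms of \eqref{eq:four}. For the term $\sqrt{DT}$ we use orthogonal blocks, as in \cite{han}. Let $n=\lfloor T/D\rfloor$, and let $\zeta_t$ be the $k$th basis vector throughout the $k$th block of $D$ rounds, for $k\le n$. Give $\vartheta$ independent uniform entries $\pm\mu/\sqrt n$. No feedback about $\vartheta_k$ arrives during block $k$. The average regret is thus at least $\mu D\sqrt n\ge\mu\sqrt{DT/2}$.

The lower bound of Theorem~\ref{thm:eff} is Lemma~\ref{lem:lower} with $n=d-1$, because $\rho_b(d-1)\le2\rho_b(d)$.\qed

\section{Examples and Discussion}\label{sec:examples}

We evaluate Theorem~\ref{thm:main} for the three delay families used in the experiments of \cite{moghimi}, with delays rounded up to integers. Let their mean before rounding be $\bar\tau\in[1,\sqrt T]$.

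\emph{Uniform and exponential delays.} Here $D\asymp\bar\tau$ and $F(u)\le u/\bar\tau$. Hence $\rho_b(n)\asymp\min\{1,(b+M/\bar\tau)/n\}$, and \eqref{eq:four} holds with $\bar\tau$ in place of $D$. Up to logarithms, the rate $T^{3/4}$ requires $\bar\tau\sqrt T$ bits.

\emph{Pareto delays.} With scale $1$ and shape $a>1$ we have $F(2)=1-2^{-a}>1/2$. Thus $D=2$ whatever the mean. Both kinds of feedback have rate $T^{3/4}+T/\sqrt M$, and $\sqrt T$ bits suffice for the rate $T^{3/4}$.

With unlimited memory, all three families have the same rate in this range. The memory needed to reach it differs by a factor $\bar\tau$. The median does not determine the rate either. If $\tau=1$ with probability $1/3$ and $\tau=D\le\sqrt T$ otherwise, then $\rho_b(n)\ge\frac13\min\{1,M/n\}$. The rate is then that of the Pareto case, although the median is $D$.

\section{Conclusion}\label{sec:conclusion}
We determined how delay and memory jointly limit neural contextual bandits. Bandit feedback is worth one bit of memory per pending round, because the reward depends on the action. Full feedback lacks this bit and can have polynomially larger regret. Three questions remain open. For non-constant delays with median much larger than $T/n_b$, the bounds of Theorem~\ref{thm:main} need not match. We have not determined the optimal dependence on $K$, $L$ and $S$. Finally, our upper bounds do not cover contexts chosen in response to the agent's actions.

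\end{document}
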